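\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\tr}{\operatorname{tr}}

\title{Optimal Instantaneous Regret in the Online Optimization of Distributionally Uncertain Dynamic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how small the instantaneous regret can be kept, at all times, when a convex one-stage loss is minimized subject to a control-affine system with unknown parameters and an unknown sub-Gaussian disturbance. Li, Fooladivanda and Mart\'inez bounded this regret by a variation term and an ambiguity radius. One part of their radius decays as $T^{-1/\max\{n,2\}}$, for $T$ samples in dimension $n$, and another part need not decay. We give a controller that explores only among the decisions it predicts to be nearly optimal. Without persistent excitation, and simultaneously for all times, its regret is of order $T^{-1/2}$ plus the variation of the predictors over the best window of $T$ past times. If the predictors move by $\delta$ per step, the regret at time $t$ is $\tO(t^{-1/2}+\delta^{1/3})$. For bounded time-invariant systems with full-support disturbances, another tuning gives $\tO(t^{-1/4})$, however fast the state moves. We prove that no controller improves any of the three exponents.
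\end{abstract}

\section{Introduction}
An online controller for an unknown system collects its data through its own decisions. Most guarantees for such controllers concern the cumulative regret, which tolerates occasional poor decisions. In path tracking or resource allocation one often needs every decision to be good. This limits exploration: no experiment may cost more than the promised regret, while the objective keeps changing with the state.

\textit{Literature Review.}
Li, Fooladivanda and Mart\'inez~\cite{LFM} treat this problem with the Wasserstein ambiguity sets of~\cite{LFM0} and an online accelerated gradient method. Their main result~\cite[Theorem V.1]{LFM} states that, at a given time $t$ and with high probability,
\begin{equation}\label{eq:old}
R_t\le \frac{4W_t}{(t+2)^2}+TF_t+a\mu+2L\hat\epsilon,
\qquad\text{where}\quad \hat\epsilon\ge C_1T^{-1/\max\{n,2\}}+\gamma H .
\end{equation}
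Here $T$ is the window length, $W_t$ a transient, $F_t$ the variation of the objective per step, and $a\mu$ a smoothing error. The identification term $\gamma H$ depends on the conditioning of the data and has no factor that decays with $T$. If $F_t$ is of order $\delta$ and $n\ge2$, the best window gives order $\delta^{1/(n+1)}$, even when $\gamma H$ is ignored.

Cumulative regret of square-root order is known for linear systems with convex costs~\cite{PH,CCK}, parameterized nonlinear systems~\cite{KKLOS}, location families~\cite{JZM} and contextual bandits~\cite{FR,ZFLM}. Such bounds do not control a given time. For a \emph{fixed} objective, phased elimination gives the rate $t^{-1/2}$ at every time. This is contained in the analysis of Plevrakis and Hazan~\cite{PH} for known Gaussian noise, and it is the uniform last-iterate guarantee of Liu et al.~\cite{LLWY} for linear bandits. These two works are the closest to ours in method, and we take from them the idea of exploring with a spanner of a near-optimal set. Elimination is not available here, because a poor decision in one state may be optimal in the next.

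For drifting objectives, per-time bounds are known when exact or unbiased gradients are given~\cite{KMT,CDH}. In particular, \cite{KMT} obtains $\delta^{2/3}$ with exact gradients. An unknown input matrix rules out such oracles. The exponent $1/3$ is familiar for time-averaged regret under drift~\cite{BGZ}, and anytime last-iterate rates slower than $t^{-1/2}$ are known to be unavoidable in some games~\cite{FMKVP}. Sample averages of residuals~\cite{KBL} and ways around the rate $T^{-1/n}$~\cite{Gao} are also known for data that do not depend on the decisions.

\textit{Statement of Contributions.}
We prove a regret bound that holds at all times along the closed-loop trajectory, with no condition on the Gram matrix of the data (Theorem~\ref{thm:main}). It replaces $\hat\epsilon$ in~\eqref{eq:old} by a term of order $T^{-1/2}$. The controller can select the best window by itself (Theorem~\ref{thm:oracle}), which gives the rate $t^{-1/2}+\delta^{1/3}$. For bounded time-invariant systems we remove the variation term and obtain $t^{-1/4}$ (Theorem~\ref{thm:ti}). All three exponents are optimal (Theorems~\ref{thm:lb1} and~\ref{thm:lb2}). To our knowledge, these are the first matching upper and lower bounds for this problem beyond a fixed objective. We also treat drifting parameters and a budget of one subgradient per step. Our controller differs from that of~\cite{LFM}; Example~1 explains why.

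\section{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|z\|_V^2:=z^\top Vz$, and $\mathsf e_1$ for the first coordinate vector. A random vector $w$ is $\sigma$-sub-Gaussian if $\E e^{a^\top w}\le e^{\sigma^2\|a\|^2/2}$ for all $a$. The symbol $\tO$ hides absolute constants and powers of logarithms of the horizon, the inverse failure probability and the problem constants. We denote relative entropy by $\mathrm{KL}$. We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $1/\beta$ with probability at most $\beta$. All selections made by controllers are taken to be measurable.

\section{Problem Statement, Motivation, and Approach based on Residual Learning}
As in~\cite{LFM}, the state $x_t\in\real^n$ obeys
\begin{equation}\label{eq:sys}
x_{t+1}=\sum_{i=1}^p\alpha^\star_if^{(i)}(t,x_t,u_t)+w_t=\Phi_t(u_t)\alpha^\star+w_t,\qquad t\ge0 .
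\end{equation}
The predictors $f^{(i)}$ are known, and $\Phi_t(u)$ is the $n\times p$ matrix with columns $f^{(i)}(t,x_t,u)$. Let $\F_t$ be generated by $x_0,u_0,\dots,u_{t-1},x_t$. The controller draws $u_t\in\U\subset\real^m$ from an $\F_t$-measurable distribution, aiming to solve
\begin{equation}\tag{P}\label{eq:P}
\min_{u\in\U}\ J_t(u):=\E_w\,\ell\big(u,\Phi_t(u)\alpha^\star+w\big)
\end{equation}
for a known loss $\ell$. Put $\Delta_t(u):=J_t(u)-\min_\U J_t$. The instantaneous regret is $R_t:=\Delta_t(u_t)$. The comparator is the true optimizer of~\eqref{eq:P}, so $R_t$ also bounds the regret against the optimizer of the robust surrogate used in~\eqref{eq:old}.

\begin{assumption}[Disturbances]\label{as:w}
The $w_t$ have a common unknown $\sigma$-sub-Gaussian law, with $\sigma>0$, and $w_t$ is independent of $(\F_t,u_t)$.
\end{assumption}

\begin{assumption}[Control-affine parametrization]\label{as:f}
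The set $\U$ is convex and compact. The predictors are continuous, and affine in $u$. The parameter $\alpha^\star$ lies in a known closed convex set $\A$, which may be $\real^p$.
\end{assumption}

\begin{assumption}[Convex and Lipschitz loss]\label{as:l}
There are $L>0$ and $L'\ge0$ such that, for $u,v\in\U$ and $x,y\in\real^n$,
\[
|\ell(u,x)-\ell(u,y)|\le L\|x-y\|,\qquad |\ell(u,x)-\ell(v,x)|\le L'(1+\|x\|)\|u-v\| .
\]
The map $u\mapsto\ell(u,\Phi_t(u)\alpha+w)$ is convex for all $t$, $x_t$, $w$ and $\alpha\in\A$.
\end{assumption}

These assumptions are in force throughout. They cover both problem classes of~\cite{LFM}; see Section~\ref{sec:design}. We also fix $\varsigma>0$ such that $g(w)-\E g(w)$ is $\varsigma$-sub-Gaussian for every $1$-Lipschitz $g$. One may take $\varsigma=\sigma$ for Gaussian disturbances, and $\varsigma=\sigma\sqrt{2n}$ always works, as shown in the appendix.

\noindent\textbf{Example 1 (Robust decisions can stop learning):}
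Let $x_{t+1}=\alpha^\star u_t+w_t$ be scalar, with $\U=[0,1]$, $\ell(u,x)=x$ and $\alpha^\star=-1$. If all past inputs are $0$, the estimate of~\cite{LFM0} is $0$, and the robust objective of~\cite{LFM} is $\gamma u$ plus a constant. Its minimizer is again $0$. Thus even exact robust decisions can have $R_t=1$ forever.

\noindent\textbf{Example 2 (A state-dependent price of control):}
Let $n=5$, $x_0=0$, $w_t\sim\mathcal N(0,I)$, $\U=[0,1]$ and $\ell(u,x)=\mathsf e_1^\top x$. Let $x'\in\real^4$ denote the last four coordinates of $x$, and take
\begin{equation}\label{eq:ex2}
x_{t+1}=(c(x_t)+\theta)u_t\,\mathsf e_1+w_t,\qquad c(x):=\min\{1,\|x'\|\},
\end{equation}
with $\alpha^\star=(1,\theta)\in\A=\{1\}\times[-1,1]$. For small $\theta$, informative inputs are usually costly. In the rare states where $c(x_t)$ is small, the right decision depends on $\theta$. This system will force the exponent $1/4$.

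\subsection{Online Construction of the Predicted Loss}
Fix $\lambda>0$, $\alpha_0\in\A$ and $\beta\in(0,1)$. With $\phi_t:=\Phi_t(u_t)$ and $V_0:=\lambda I$, we use projected recursive least squares,
\begin{equation}\label{eq:rls}
V_{t+1}=V_t+\phi_t^\top\phi_t,\qquad
\alpha_{t+1}=\Pi_{t+1}\big(\alpha_t+V_{t+1}^{-1}\phi_t^\top(x_{t+1}-\phi_t\alpha_t)\big),
\end{equation}
where $\Pi_{t+1}$ projects onto $\A$ in the norm $\|\cdot\|_{V_{t+1}}$. For $t\ge1$, the predicted loss is the convex function
\begin{equation}\label{eq:G}
G_t(u):=\frac1t\sum_{k<t}\ell\big(u,\Phi_t(u)\alpha_t+x_{k+1}-\phi_k\alpha_t\big).
\end{equation}
This is the expected loss under the center of the ambiguity set of~\cite{LFM}, built with our estimate.

Put $z_t:=\alpha_t-\alpha^\star$ and $\Lambda_t:=\ln\det(V_t/\lambda)$. Let $X_t$ be the largest of the numbers $1$, $\sigma\sqrt n$, $\|w_k\|$ for $k<t$, and $\|(u,\Phi_k(u)\alpha^\star)\|$ for $k\le t$ and $u\in\U$. Define
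\begin{align*}
S_t&:=2X_t+(6L'X_t+2L)\sqrt t/(L\varsigma), & \iota_t&:=\ln(6tS_t/\beta),\\
B_t&:=\lambda\|z_0\|^2+\sigma^2\Lambda_t+8\sigma^2\ln(4/\beta), & E_t&:=L^2\big(\sqrt{B_t}+3\varsigma\sqrt{(m+n)\iota_t}\big)^2,
\end{align*}
and $e_t:=\sqrt{E_t/t}$. Both $B_t$ and $E_t$ are nondecreasing, and they depend only logarithmically on the size of the trajectory.

\begin{lemma}[Accuracy of the predicted loss]\label{lem:model}
With probability at least $1-\beta/2$, for all $t\ge1$ and $u\in\U$, we have $\|z_t\|_{V_t}^2\le B_t$ and
\begin{equation}\label{eq:model}
|G_t(u)-J_t(u)|\le L\|\Phi_t(u)z_t\|+e_t .
\end{equation}
\end{lemma}
All proofs are in the appendix. The remaining task is to control the first term in~\eqref{eq:model}, although $z_t$ need not converge to zero.

\section{Tractable Exploration and Its Specialization to Two Problem Classes}\label{sec:design}
Let $\hat\Delta_t:=G_t-\min_\U G_t$. At each $t\ge1$ the controller selects an $\F_t$-measurable \emph{tolerance} $\epsilon_t\in(0,L\sigma]$. It finds $\tilde u_t$ with $\hat\Delta_t(\tilde u_t)\le\epsilon_t$ and sets $\K_t:=\{u\in\U: G_t(u)\le G_t(\tilde u_t)+\epsilon_t\}$. Hence
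\begin{equation}\label{eq:K}
\{\hat\Delta_t\le\epsilon_t\}\subseteq\K_t\subseteq\{\hat\Delta_t\le2\epsilon_t\}.
\end{equation}

\begin{definition}[Design]
For $\kappa\ge1$, a distribution $\pi_t$ on $\K_t$ is a $\kappa$-design if
\[
\max_{u\in\K_t}\|\Phi_t(u)z\|^2\le\kappa\,\E_{u\sim\pi_t}\|\Phi_t(u)z\|^2\qquad\text{for all }z\in\real^p .
\]
\end{definition}

The next lemma collects classical constructions~\cite{KW,AK,GLS}.

\begin{lemma}[Existence and computation of designs]\label{lem:design}\leavevmode
\begin{enumerate}
\item[(a)] A design with $\kappa=\min\{p,m+1\}$ exists.
\item[(b)] A design with $\kappa=4(m+1)^2$ can be found by $O(m^2\ln(m+1))$ linear optimizations over $\K_t$.
\item[(c)] Given a separation oracle for $\U$, one can find $\tilde u_t$ and a design with $\kappa=1+m^2(m+1)^2$ from $\tO(\mathrm{poly}(m))$ values and subgradients of $G_t$.
\end{enumerate}
The designs in (b) and (c) are valid for every affine map in place of $\Phi_t$.
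\end{lemma}

\noindent\textbf{Problem 1: (Optimal control under uncertainty)}
Let $\ell(u,x)=\ell_1(u)+\ell_2(x)$, with $\ell_1$ and $\ell_2$ finite and convex, and $\ell_2$ Lipschitz. Assumption~\ref{as:l} holds because $\Phi_t$ is affine and $\ell_1$ is Lipschitz on $\U$.

\noindent\textbf{Problem 2: (Online resource allocation)}
Let $\ell(u,x)=\max\{0,1-\langle u,\varphi(x)\rangle\}$ with $\varphi$ affine, and let the predictors be independent of $u$. Assumption~\ref{as:l} holds again. The point mass at $\tilde u_t$ is a $1$-design, so no randomization is needed.

\section{Online Algorithms}
\noindent\textbf{Online Procedure:}
Apply any $u_0\in\U$. At each $t\ge1$:
\begin{enumerate}
\item observe $x_t$, compute $\alpha_t$ by~\eqref{eq:rls}, and form $G_t$ by~\eqref{eq:G};
\item select $\epsilon_t$ and compute a $\kappa$-design $\pi_t$ on $\K_t$;
\item draw $u_t\sim\pi_t$ and apply it.
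\end{enumerate}
We first analyze arbitrary tolerances and then select them.

\noindent\textbf{Step 1: (Regret for arbitrary tolerances)}
Call a time $s\ge1$ \emph{admissible} if $\epsilon_s\ge8e_s$. Define
\[
D_t:=800\,\kappa L^2B_t,\qquad
F_{s,t}:=L\sup_{u\in\U,\ \alpha\in\A}\|(\Phi_t(u)-\Phi_s(u))\alpha\|,\qquad
|z|_s:=\max_{u\in\U}\|\Phi_s(u)z\| .
\]

\begin{theorem}[Probabilistic regret bound at all times]\label{thm:main}
With probability at least $1-\beta$, the following statements hold for every $t\ge1$, every set $\T\subseteq\{1,\dots,t-1\}$ of $T\ge1$ admissible times, and every $0<\epsilon\le\min_{s\in\T}\epsilon_s$.
\begin{enumerate}
\item[(a)] If $T\epsilon^2\ge64D_t$, then
\[
R_t\le4\epsilon_t+4e_t+4\sqrt{D_t/T}+12\max_{s\in\T}F_{s,t}.
\]
\item[(b)] Suppose that $\Gamma$ and $h$ satisfy $\epsilon+4\max_\U\Delta_s\le\Gamma$, $L|z|_s\le\Gamma$ and $|z|_t^2\le\frac hT\sum_{k\in\T}|z|_k^2$ for all $s\in\T$ and $z\in\A-\alpha^\star$. Then
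\[
R_t\le4\epsilon_t+4e_t+\frac{4\Gamma}{\epsilon}\sqrt{hD_t/T}.
\]
\item[(c)] The sum of $\epsilon_s^2$ over the admissible $s<t$ with $R_s>3\epsilon_s$ is at most $D_t$.
\end{enumerate}
\end{theorem}

Part (a) is the counterpart of~\eqref{eq:old}. Part (b) has no variation term. Its constant $h$ concerns the visited states, and not the applied inputs; one may take $h=1$ when the unknown part of the dynamics does not depend on $(t,x)$. Part (c) limits the number of exceptional times for every system.

The proof of (a) uses the supremum in $F_{s,t}$ only at $\alpha^\star$ and $\alpha_t$, and the proof of (b) uses only $z=z_t$. If $\A$ is unbounded, it may therefore be replaced in these statements by its intersection with the ball of radius $\sqrt{B_t/\lambda}$ about $\alpha^\star$.

\textit{Idea of the Proof.}
Least squares makes few large prediction errors, so at most past times $G_s$ was accurate on $\K_s$. By convexity, the design at such a time probed every direction of $\alpha^\star$ that mattered for the true objective $J_s$. The current error $z_t$ fits all of those data. It is therefore harmless at some time in $\T$, and hence at every time with similar predictors.

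\noindent\textbf{Step 2: (Selection of the tolerances)}
The numbers $F_{s,t}$ are determined at time $t$ by known quantities. The controller can thus balance sample size against variation, as is done in passive learning under drift~\cite{MU}. The added difficulty is that past tolerances were chosen for past states.

Fix $\bar D,\bar E>0$, and put $\bar e_t:=\sqrt{\bar E/t}$, $t_0:=\lceil64\bar E/(L\sigma)^2\rceil$ and $T_0:=\lceil64\bar D/(L\sigma)^2\rceil$. A \emph{window at $t$} is any set $\T\subseteq\{t_0,\dots,t-1\}$ with $|\T|\ge T_0$. With $\min\emptyset=\infty$, let
\begin{equation}\label{eq:tune}
\eta_t:=\min_{\T\text{ window at }t}\ \max\Big\{16\sqrt{\bar D/|\T|},\ \max_{s\in\T}F_{s,t}\Big\},\qquad
\epsilon_t:=\min\big\{L\sigma,\max\{\eta_t,8\bar e_t\}\big\}.
\end{equation}
The minimum is found by sorting the $F_{s,t}$. Any larger pseudometric that is known online may replace $F$.

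\begin{theorem}[Regret of the best window]\label{thm:oracle}
Use the tolerances~\eqref{eq:tune}. With probability at least $1-\beta$, every $t\ge1$ with $D_t\le\bar D$ and $E_t\le\bar E$ satisfies
\[
R_t\le29\,\eta_t+36\,\bar e_t .
\]
\end{theorem}

A window need not be an interval. On a repeated route, for instance, all earlier passes through similar states count. For explicit rates, put $d:=\kappa p+(m+n)\varsigma^2/\sigma^2$.

\begin{corollary}[Slowly varying predictors]\label{cor:slow}
Fix a horizon $N$. Suppose that $\|\alpha\|\le\rho$ on $\A$ and that $\|\Phi_t(u)\|\le M$ for $t\le N$ and $u\in\U$. Take $\lambda=\sigma^2/\rho^2$. There are $\bar D=\tO(\kappa pL^2\sigma^2)$ and $\bar E=\tO(dL^2\sigma^2)$, independent of $\delta$, for which~\eqref{eq:tune} has the following property. If $F_{s,s+1}\le\delta\le L\sigma/(\kappa p)$ for $s<N$, then with probability at least $1-2\beta$,
\begin{equation}\label{eq:rate}
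R_t=\tO\Big(L\sigma\sqrt{d/t}+(L^2\sigma^2\kappa p\,\delta)^{1/3}\Big)
\end{equation}
for all $2(t_0+T_0)\le t\le N$. Here $t_0+T_0=\tO(d)$.
\end{corollary}

The constants $M$ and $\rho$ enter only through logarithms. So does the state dimension in the second term.

When the predictors depend strongly on the state, the disturbance alone keeps $F_{s,s+1}$ large. Then neither~\eqref{eq:old} nor~\eqref{eq:rate} gives a vanishing bound. Part (b) of Theorem~\ref{thm:main} does, through the balance familiar from diminishing excitation~\cite{CG}.

\begin{theorem}[Time-invariant systems]\label{thm:ti}
Suppose that the predictors are independent of $t$ and bounded on $\real^n\times\U$, that $\A$ is compact, and that the disturbance has support $\real^n$. Take $\epsilon_t=L\sigma(\ln(t+1)/t)^{1/4}$. There is a constant $C$, independent of $t$ and of $\alpha^\star\in\A$, such that
\[
\Prob\Big(R_t\le C\big(\ln(t+1)/t\big)^{1/4}\ \text{ for all }t\ge1\Big)\ge1-2\beta .
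\]
\end{theorem}

The constant $C$ depends on the other problem data, including the disturbance law. Full support is also assumed in~\cite[Theorem IV.1]{LFM}.

The algorithm of~\cite{LFM} uses one gradient per step, and its simulations have a changing parameter. The exponents in~\eqref{eq:rate} survive each of these restrictions.

\begin{proposition}[Limited computation and drifting parameters]\label{prop:ext}
Consider the setting of Corollary~\ref{cor:slow}, with $\delta>0$ known.
\begin{enumerate}
\item[(a)] A variant of the procedure that evaluates one value and one subgradient of the predicted loss per time step satisfies~\eqref{eq:rate}, with the right-hand side multiplied by $\mathrm{poly}(m)$.
\item[(b)] Replace $\alpha^\star$ in~\eqref{eq:sys} and~\eqref{eq:P} by a deterministic sequence $\alpha_t^\star\in\A$ with $L\|\Phi_s(u)(\alpha^\star_{t+1}-\alpha^\star_t)\|\le\delta$ for all $s,t,u$. A variant with restarts satisfies $R_t=\tO\big((L^2\sigma^2d\sqrt\kappa\,\delta)^{1/3}\big)$ for $t\ge2T$, where $T=\lceil(L^2\sigma^2d/(\kappa\delta^2))^{1/3}\rceil$.
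\end{enumerate}
Each bound holds with probability at least $1-2\beta$, simultaneously at those $t\le N$ where its right-hand side, with the hidden factors included, is at most $L\sigma$.
\end{proposition}

\section{Lower Bounds}
The systems in this section have Gaussian disturbances, linear losses and Lipschitz predictors. The bounds apply to all randomized controllers, even those that know the disturbance law and have unlimited computation.

\begin{theorem}[The exponents $1/2$ and $1/3$]\label{thm:lb1}
Let $p\le m$, $n\ge1$, $t\ge1$ and $L,\sigma,\delta>0$. There is a problem with bounded predictors, $\A=[-1,1]^p$ and $F_{s,s+1}\le\delta$ for all $s$, such that for every controller some $\alpha^\star\in\A$ gives
\[
\Prob\Big(R_t\ge\tfrac1{16}\max\big\{L\sigma p/\sqrt t,\ (L^2\sigma^2p^2\delta)^{1/3}\big\}\Big)\ge\tfrac17 .
\]
\end{theorem}

For $p\le m$, Lemma~\ref{lem:design}(a) gives $\kappa=p$. The second term of~\eqref{eq:rate} is then optimal in all of $L,\sigma,p,\delta$, up to logarithms. So is the first term when $(m+n)\varsigma^2=O(p^2\sigma^2)$. The theorem also shows that general time-varying systems admit no uniform bound that vanishes with $t$.

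\begin{theorem}[The exponent $1/4$]\label{thm:lb2}
Consider the system~\eqref{eq:ex2}, which satisfies the hypotheses of Theorem~\ref{thm:ti}. For every controller and every positive deterministic sequence $\psi_t=o(t^{-1/4})$,
\[
\inf_{\theta\in[-1,1]}\Prob_\theta\big(R_t\le\psi_t\ \text{ for all }t\ge1\big)\le\tfrac12 .
\]
\end{theorem}

Thus the all-time rate $t^{-1/2}$ for fixed objectives~\cite{PH,LLWY} does not extend to state-dependent ones, even with one input and one unknown parameter.

\section{Conclusions}
Exploration within the predicted near-optimal set controls the regret at every time, without persistent excitation. The optimal rates, up to logarithms, are $t^{-1/2}+\delta^{1/3}$ for slowly varying predictors and $t^{-1/4}$ for bounded time-invariant systems with full-support disturbances. We matched the dependence on the dimensions only in the slowly varying case, for $p\le m$, and with a design that we do not know how to compute in polynomial time. The efficient designs lose a polynomial factor in $m$. As in~\cite{LFM}, the criterion is the one-stage loss, and we make no claim about closed-loop stability.

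\appendices
\section{Analysis of the Estimator}
We first justify $\varsigma=\sigma\sqrt{2n}$. Let $\xi=w-w'$, with $w'$ an independent copy of $w$, and let $g$ be $1$-Lipschitz. Symmetrization and the convexity of $y\mapsto\cosh(a\sqrt y)$ give
\[
\E e^{a(g(w)-\E g(w))}\le\E\cosh(a\|\xi\|)\le\frac1n\sum_{i=1}^n\E\cosh(a\sqrt n\,\xi_i)\le e^{na^2\sigma^2}.
\]

Put $P_s:=\phi_sV_{s+1}^{-1}\phi_s^\top$, $r_s:=\phi_sz_s$ and $q_s:=r_s^\top(I-P_s)r_s$. Then $0\preceq P_s\prec I$ and $\det(I-P_s)=e^{\Lambda_s-\Lambda_{s+1}}$. The next lemma is a time-uniform form of a standard least-squares estimate~\cite{LW,APS}.

\begin{lemma}[Dissipation inequality]\label{lem:rls}
With probability at least $1-\beta/4$, for all $t$,
\begin{equation}\label{eq:diss}
\|z_t\|_{V_t}^2+\frac12\sum_{s<t}q_s\le B_t .
\end{equation}
\end{lemma}
\begin{proof}
Before projection, the new error is $z_s+V_{s+1}^{-1}\phi_s^\top(w_s-r_s)$. Projection does not increase its $V_{s+1}$-norm. Expanding the square gives
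\[
\|z_{s+1}\|^2_{V_{s+1}}\le\|z_s\|_{V_s}^2-\tfrac12q_s+Z_s,\qquad
Z_s:=2r_s^\top(I-P_s)w_s-\tfrac12q_s+w_s^\top P_sw_s .
\]
Condition on $(\F_s,u_s)$ and drop the index. Since $(I-P)^2\preceq I-P$,
\[
\E e^{r^\top(I-P)w/(2\sigma^2)}\le e^{q/(8\sigma^2)} .
\]
As in~\cite{HKZ}, introduce an independent standard Gaussian vector $g$. Using $(1-y/2)^2\ge1-y$, we get
\[
\E e^{w^\top Pw/(4\sigma^2)}=\E e^{g^\top P^{1/2}w/(\sqrt2\sigma)}\le\E e^{g^\top Pg/4}=\det(I-P/2)^{-1/2}\le\det(I-P)^{-1/4}.
\]
By the Cauchy--Schwarz inequality, $\E e^{Z/(8\sigma^2)}\le\det(I-P)^{-1/8}$. Hence $\exp\big(\sum_{s<t}Z_s/(8\sigma^2)-\Lambda_t/8\big)$ is a supermartingale. By Ville's inequality, $\sum_{s<t}Z_s\le\sigma^2\Lambda_t+8\sigma^2\ln(4/\beta)$ for all $t$, with the stated probability. Summing the first display completes the proof.
\end{proof}

Define the clipped width
\[
\omega_s(z):=\min\Big\{\epsilon_s,\ L\max_{u\in\K_s}\|\Phi_s(u)z\|\Big\}.
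\]
We bound its sum of squares both along the running errors $z_s$ and at the final error $z_t$. The second bound uses Gaussian smoothing and a change of measure, in the manner of~\cite{Oli}.

\begin{lemma}[Widths of the explored sets]\label{lem:width}
Outside an event of probability $\beta/2$, inequality~\eqref{eq:diss} implies, for all $t$,
\begin{equation}\label{eq:width}
\sum_{1\le s<t}\omega_s(z_s)^2\le12\kappa L^2B_t,\qquad
\sum_{1\le s<t}\omega_s(z_t)^2\le8\kappa L^2B_t .
\end{equation}
\end{lemma}
\begin{proof}
Put $c:=1/(2\kappa L^2\sigma^2)$ and $Y_s(z):=\min\{\epsilon_s^2,L^2\|\phi_sz\|^2\}/(L\sigma)^2\in[0,1]$. For $0\le y\le b$ and $b>0$, concavity gives $\min\{\epsilon_s^2,y\}\ge(y/b)\min\{\epsilon_s^2,b\}$. Take $b=L^2\max_{\K_s}\|\Phi_s(u)z\|^2$. The design property then yields $\E[Y_s(z)\mid\F_s]\ge2c\,\omega_s(z)^2$ for every $\F_s$-measurable $z$. Since $e^{-y}\le1-y/2$ on $[0,1]$,
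\begin{equation}\label{eq:sm}
\E\big[\exp\big(c\,\omega_s(z)^2-Y_s(z)\big)\mid\F_s\big]\le1 .
\end{equation}

(1) Take $z=z_s$. By Ville's inequality, with probability at least $1-\beta/4$ and for all $t$,
\[
c\sum_{1\le s<t}\omega_s(z_s)^2\le\sum_{1\le s<t}Y_s(z_s)+\ln(4/\beta).
\]
If $P_s\preceq I/2$, then $Y_s(z_s)\le2q_s/\sigma^2$. Otherwise $\Lambda_{s+1}-\Lambda_s\ge\ln2$, which happens at most $\Lambda_t/\ln2$ times. By~\eqref{eq:diss}, the right-hand side is at most $4B_t/\sigma^2+\Lambda_t/\ln2+\ln(4/\beta)\le6B_t/\sigma^2$. This is the first bound.

(2) For fixed $\xi\in\real^p$, let $Q_t(\xi):=\sum_{1\le s<t}(c\,\omega_s(\xi)^2-Y_s(\xi))$. Let $\nu_0:=\mathcal N(0,\sigma^2\lambda^{-1}I)$. By~\eqref{eq:sm}, $\int e^{Q_t}d\nu_0$ is a supermartingale, so it stays below $4/\beta$ with probability at least $1-\beta/4$. On this event, Jensen's inequality gives
\[
\int Q_t\,d\nu\le\mathrm{KL}(\nu\|\nu_0)+\ln(4/\beta)
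\]
for all $t$ and all distributions $\nu$. Take $\nu=\mathcal N(z_t,\sigma^2V_t^{-1})$. As $\omega_s$ is a clipped seminorm, $\max\{\omega_s(z_t+\xi),\omega_s(z_t-\xi)\}\ge\omega_s(z_t)$. By symmetry, $\int\omega_s^2\,d\nu\ge\omega_s(z_t)^2/2$. With $\chi:=\tr(I-\lambda V_t^{-1})\le\Lambda_t$, we also have
\[
\int\sum_{1\le s<t}Y_s\,d\nu\le\frac{\|z_t\|_{V_t}^2-\lambda\|z_t\|^2}{\sigma^2}+\chi,\qquad
\mathrm{KL}(\nu\|\nu_0)=\frac12\Big(\frac{\lambda\|z_t\|^2}{\sigma^2}-\chi+\Lambda_t\Big).
\]
Therefore $\frac c2\sum_{1\le s<t}\omega_s(z_t)^2\le\|z_t\|_{V_t}^2/\sigma^2+\Lambda_t+\ln(4/\beta)\le2B_t/\sigma^2$.
\end{proof}

\section{Proofs of Lemmas and Theorems}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
Let $\Psi_t(u,y):=\frac1t\sum_{k<t}\ell(u,y+w_k)-\E\,\ell(u,y+w)$. For each $j\ge1$, fix a $2^{-j}$-net of $\{(u,y)\in\U\times\real^n:\|(u,y)\|\le2^j\}$ with at most $(3\cdot4^j)^{m+n}$ points. At a fixed point, $\Psi_t$ is $(L\varsigma/\sqrt t)$-sub-Gaussian. By a union bound, with probability at least $1-\beta/4$, we have $|\Psi_t|\le L\varsigma\sqrt{2b_{t,j}/t}$ on the $j$th net for all $t,j\ge1$, where
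\[
b_{t,j}:=(m+n)\ln(3\cdot4^j)+\ln\big(8\cdot2^jt(t+1)/\beta\big).
\]
Choose $j$ with $S_t\le2^j<2S_t$. Then $b_{t,j}\le2(m+n+1)\iota_t\le3(m+n)\iota_t$. Move from $(u,\Phi_t(u)\alpha^\star)$ to the nearest net point, first in $u$ and then in $y$. This changes $\Psi_t$ by at most $(6L'X_t+2L)2^{-j}\le L\varsigma/\sqrt t$. Since $(m+n)\iota_t\ge4$,
\[
|\Psi_t(u,\Phi_t(u)\alpha^\star)|\le3L\varsigma\sqrt{(m+n)\iota_t/t}.
\]
The second argument of $\ell$ in~\eqref{eq:G} equals $\Phi_t(u)\alpha^\star+w_k+\Phi_t(u)z_t-\phi_kz_t$. On the event of Lemma~\ref{lem:rls}, $\frac1t\sum_{k<t}\|\phi_kz_t\|\le\|z_t\|_{V_t}/\sqrt t\le\sqrt{B_t/t}$. The Lipschitz property in $x$ now gives~\eqref{eq:model}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
(a) Let $\Sigma(u)\succeq0$ be a continuous $r\times r$ matrix function on $\K_t$, restricted to the sum of its ranges. Let $\bar\Sigma=\E_\pi\Sigma$ maximize $\ln\det$ over the compact convex hull of its values. Differentiating toward $\Sigma(u)$ gives $\tr(\bar\Sigma^{-1}\Sigma(u))\le r$, so $\Sigma(u)\preceq r\bar\Sigma$. The choice $\Sigma=\Phi_t^\top\Phi_t$ gives $\kappa=p$. The choice $\Sigma=\bar u\bar u^\top$, with $\bar u=(1,u)$, gives $\kappa=m+1$, because each coordinate of $\Phi_t(u)z$ is linear in $\bar u$.

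(b) By~\cite{AK}, for a compact set that spans an $r$-dimensional space, $O(r^2\ln(r+1))$ linear optimizations find $r$ of its points that represent all others with coefficients in $[-2,2]$. Apply this to $\{\bar u:u\in\K_t\}$. By the Cauchy--Schwarz inequality, the uniform distribution on these $r\le m+1$ points is a $4r^2$-design.

(c) Working in the affine hull, assume that $\U$ has an interior. The ellipsoid method finds $\tilde u_t$. By convexity, $\K_t$ contains a copy of $\U$ scaled by $\min\{1,\epsilon_t/\max_\U\hat\Delta_t\}$. By~\cite[Theorem 4.6.1]{GLS}, given a separation oracle for a convex body and bounds on its inner and outer radii, one finds in oracle-polynomial time an inscribed ellipsoid whose dilation by $(m+1)\sqrt m$ contains the body. Let $\pi_t$ be uniform on the $2m$ endpoints of the axes of this ellipsoid for $\K_t$. In coordinates $y$ that make it the unit ball, an affine function $g_0+g_1^\top y$ has mean square $g_0^2+\|g_1\|^2/m$. On $\K_t$ its square is at most $1+m\|y\|^2\le1+m^2(m+1)^2$ times this value.
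\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The event used in Lemma~\ref{lem:model} includes~\eqref{eq:diss}. Hence~\eqref{eq:model} and~\eqref{eq:width} hold together with probability at least $1-\beta$. The rest of the proof is deterministic. Write $a_s(u):=L\|\Phi_s(u)z_s\|$, and call an admissible time $s$ \emph{good} if $a_s\le\epsilon_s/8$ on $\K_s$. Every other admissible time has $\epsilon_s\le8\omega_s(z_s)$. By~\eqref{eq:width},
\begin{equation}\label{eq:bad}
\sum_{s<t\text{ admissible, not good}}\epsilon_s^2\le768\kappa L^2B_t .
\end{equation}

(1) \emph{Geometry at a good time.} Let $\hat u$ minimize $G_s$, and let $u\in\U$ have $\vartheta:=\hat\Delta_s(u)/\epsilon_s>1$. By convexity and~\eqref{eq:K}, $v:=\hat u+(u-\hat u)/\vartheta$ lies in $\K_s$. Since $\Phi_s(u)=\vartheta\Phi_s(v)-(\vartheta-1)\Phi_s(\hat u)$,
\begin{equation}\label{eq:extrap}
\|\Phi_s(u)z\|\le(2\vartheta-1)\max_{v\in\K_s}\|\Phi_s(v)z\|\qquad\text{for all }z .
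\end{equation}
If $s$ is good, then~\eqref{eq:model} and~\eqref{eq:extrap} give
\[
\vartheta\epsilon_s\le\Delta_s(u)+a_s(u)+a_s(\hat u)+2e_s\le\Delta_s(u)+\frac{\vartheta\epsilon_s}4+\frac{\epsilon_s}4 .
\]
Hence $\vartheta\le2\Delta_s(u)/\epsilon_s$. In particular, a minimizer $u^\star$ of $J_s$ cannot have $\vartheta>1$, so it lies in $\K_s$. Then
\[
R_s\le2\epsilon_s+a_s(u_s)+a_s(u^\star)+2e_s\le3\epsilon_s .
\]
With~\eqref{eq:bad}, this proves (c). Inserting the bound on $\vartheta$ in~\eqref{eq:extrap}, we obtain at every good time
\begin{equation}\label{eq:cover}
\|\Phi_s(u)z\|\le\frac{\epsilon_s+4\Delta_s(u)}{\epsilon_s}\max_{v\in\K_s}\|\Phi_s(v)z\|\qquad\text{for all }u\in\U,\ z\in\real^p .
\end{equation}
The case $\vartheta\le1$ is trivial, since then $u\in\K_s$.

(2) \emph{The current error at past times.} For $\eta>0$, define
\[
v_s(\eta):=\eta\min\Big\{1,\ \max_{u\in\U}\frac{L\|\Phi_s(u)z_t\|}{\eta+4\Delta_s(u)}\Big\}.
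\]
This is nondecreasing in $\eta$. By~\eqref{eq:cover}, $v_s(\epsilon_s)\le\omega_s(z_t)$ at good times, and $v_s(\epsilon_s)\le\epsilon_s$ always. From~\eqref{eq:width} and~\eqref{eq:bad},
\begin{equation}\label{eq:key}
\sum_{s\in\T}v_s(\eta)^2\le776\kappa L^2B_t\le D_t\qquad\text{for all }0<\eta\le\epsilon .
\end{equation}

(3) \emph{The regret at time $t$.} Put $\varrho:=\max_\U(2a_t-\Delta_t)$, and let $u^\star$ minimize $J_t$. By~\eqref{eq:model} and~\eqref{eq:K},
\[
R_t\le2\epsilon_t+2e_t+a_t(u_t)+a_t(u^\star)\le2\epsilon_t+2e_t+\frac{\varrho+R_t}2+\frac\varrho2 .
\]
Therefore
\begin{equation}\label{eq:offset}
R_t\le4\epsilon_t+4e_t+2\varrho .
\end{equation}

For (a), take $\eta=8\sqrt{D_t/T}\le\epsilon$. By~\eqref{eq:key}, some $s\in\T$ has $v_s(\eta)\le\eta/8$. This means that $2L\|\Phi_s(u)z_t\|-\Delta_s(u)\le\eta/4$ on $\U$. Since $\alpha_t,\alpha^\star\in\A$, we have $a_t(u)\le L\|\Phi_s(u)z_t\|+2F_{s,t}$. Also $|J_t-J_s|\le F_{s,t}$, so $\Delta_t\ge\Delta_s-2F_{s,t}$. Thus $\varrho\le\eta/4+6F_{s,t}$, and~\eqref{eq:offset} gives (a).

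For (b), the conditions on $\Gamma$ give $v_s(\epsilon)\ge\epsilon L|z_t|_s/\Gamma$. By~\eqref{eq:key} and the condition on $h$, we get $L^2|z_t|_t^2\le h\Gamma^2D_t/(T\epsilon^2)$. Now use $\varrho\le2L|z_t|_t$ in~\eqref{eq:offset}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Work on the event of Theorem~\ref{thm:main}, and assume $\eta_t<\infty$. Every $s\in[t_0,t]$ is admissible, since $8e_s\le8\bar e_s\le L\sigma$.

Start at $t'=t$. If the optimal window at $t'$ contains some $s$ with $\eta_s<\eta_{t'}/2$, replace $t'$ by $s$ and repeat. Time decreases, so this stops. Let $\T$ be the optimal window at the final $t'$, and let $T=|\T|$. Each $s\in\T$ has $\eta_s\ge\eta_{t'}/2\ge8\sqrt{\bar D/T}$. Also $L\sigma\ge8\sqrt{\bar D/T}$, because $T\ge T_0$. So Theorem~\ref{thm:main}(a) applies at time $t$ to this $\T$, with $\epsilon=8\sqrt{\bar D/T}$.

The triangle inequality along the visited times gives $F_{s,t}\le\sum_{k\ge0}2^{-k}\eta_t=2\eta_t$ for $s\in\T$. Moreover $4\sqrt{D_t/T}\le\eta_{t'}/4\le\eta_t/4$. Hence
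\[
R_t\le4(\eta_t+8\bar e_t)+4\bar e_t+\eta_t/4+24\eta_t\le29\eta_t+36\bar e_t .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slow}]
We have $B_N\le\sigma^2\big(4+p\ln(1+NM^2/\lambda)+8\ln(4/\beta)\big)$. With probability at least $1-\beta$, also $\|w_k\|\le\sigma\sqrt{2n\ln(2nN/\beta)}$ for all $k<N$. These inequalities give deterministic bounds $\bar D\ge D_N$ and $\bar E\ge E_N$ of the stated orders. In~\eqref{eq:tune}, consider the window formed by the last $T=\min\{t-t_0,\ T_0+\lceil(\bar D/\delta^2)^{1/3}\rceil\}$ times. On it $F_{s,t}\le T\delta$, so
\[
\eta_t=O\big(\sqrt{\bar D/t}+(\bar D\delta)^{1/3}+T_0\delta\big).
\]
Finally $T_0=\tO(\kappa p)$, and $\kappa p\delta\le(L^2\sigma^2\kappa p\delta)^{1/3}$ because $\kappa p\delta\le L\sigma$. Apply Theorem~\ref{thm:oracle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ti}]
All constants in this proof are independent of $t$ and $\alpha^\star$. Write $\Phi_t(u)=\Phi(x_t,u)$, with $\|\Phi\|\le M$. Let $\Sigma(x)$ be the average of $\Phi(x,u)^\top\Phi(x,u)$ under a distribution with support $\U$, so that $|z|_s^2\ge z^\top\Sigma(x_s)z$. Vectors $z$ with $\Phi(\cdot,\cdot)z\equiv0$ do not affect any $|\cdot|_s$, so we work on their orthogonal complement. There, $\E\Sigma(y+w)\succ0$ for each $y$, by continuity and full support. This matrix is continuous in $y$, by dominated convergence. The vectors $\phi_s\alpha^\star$ lie in a fixed ball. Hence $\E[\Sigma(x_{s+1})\mid\F_s]\succeq\mu I$ for a constant $\mu>0$.

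Let $\T=\{\lceil t/2\rceil,\dots,t-1\}$. Apply Azuma's inequality to each matrix entry, and take a union bound over $t$. For a constant $t_1$, with probability at least $1-\beta/2$,
\[
\frac1{|\T|}\sum_{s\in\T}\Sigma(x_s)\succeq\frac\mu2I\qquad\text{for all }t\ge t_1 .
\]
We may thus take $h=2M^2/\mu$. Boundedness gives a constant $\Gamma$ and $D_t=O(\ln(t+1))$. With probability at least $1-\beta/2$, we have $\|w_k\|=O(\sqrt{\ln(k+2)})$ for all $k$, and then $e_t=O(\sqrt{\ln(t+1)/t})$. After increasing $t_1$, all times in $\T$ are admissible. The tolerances decrease, so Theorem~\ref{thm:main}(b) applies with $\epsilon=\epsilon_t$ and gives the claim for $t\ge t_1$. For $t<t_1$, the regret is bounded by a constant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
The deterministic part of the proof of Theorem~\ref{thm:main} uses only the convexity of $G_s$, together with~\eqref{eq:model}, \eqref{eq:K}, and~\eqref{eq:width} summed over $\T$.

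(a) Use the design of Lemma~\ref{lem:design}(c), and take $\bar D$ and $\bar E$ from Corollary~\ref{cor:slow}. Let $\tau=\tO(\mathrm{poly}(m))$ exceed the number of evaluations needed for one design. Run the procedure on a slow clock $k$, using only the transitions at the times $k\tau$, and hold $u_{k\tau}$ for $\tau$ steps. Compute the $k$th design during the preceding $\tau$ steps, with $\Phi_{(k-1)\tau+1}$ in place of $\Phi_{k\tau}$ in~\eqref{eq:G}. The predicted loss stays convex and changes by at most $\tau\delta$. The design is valid for $\Phi_{k\tau}$, since it is valid for every affine map. So Theorem~\ref{thm:main} holds on the slow clock, with $e_k+\tau\delta$ in place of $e_k$. Put
\[
T_k:=\min\big\{\lfloor k/2\rfloor,\lceil(\bar D/(\tau\delta)^2)^{1/3}\rceil\big\},\qquad
\epsilon_k:=\min\big\{L\sigma,\ 8(\bar e_k+\tau\delta)+8\sqrt{\bar D/T_k}\big\}.
\]
Apply part (a) of the theorem to the last $T_k$ slow steps. Holding the input adds at most $2\tau\delta$ to the regret. We obtain
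\[
R_t\le C\big(\sqrt{\tau(\bar D+\bar E)/t}+(\bar D\tau\delta)^{1/3}+\tau\delta\big)
\]
for an absolute constant $C$. For $C$ large enough, the hypotheses of the theorem hold whenever the right-hand side is at most $L\sigma$. Since $\bar D\ge L^2\sigma^2$, the third term is at most the second whenever the second is at most $L\sigma$.

(b) Start a fresh estimator, numbered $j$, at each time $jT$. It collects data for $2T$ steps and supplies $G_t$ during the last $T$ of them. Inputs before time $T$ are arbitrary. Fix $t\in[(j+2)T,(j+3)T)$, and let $\T$ consist of the times in $[(j+1)T,(j+2)T)$.

Freeze the parameter at $\alpha^\star:=\alpha^\star_{jT}$. On $[jT,(j+3)T)$ the system is~\eqref{eq:sys} with disturbance $w_s+b_s$, where $b_s$ is determined by $(\F_s,u_s)$ and $\|b_s\|\le\zeta:=3T\delta/L$. Conditionally on $(\F_s,u_s)$,
\[
\E e^{a^\top(w_s+b_s)}\le e^{\sigma^2\|a\|^2+\zeta^2/(2\sigma^2)}.
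\]
The proof of Lemma~\ref{lem:rls} applies with $2\sigma^2$ in place of $\sigma^2$ and an extra factor $e^{\zeta^2/(2\sigma^2)}$ per step. So~\eqref{eq:diss} holds for estimators $j$ and $j+1$, with $B$ replaced by $2B+16T\zeta^2$. With the same replacement, \eqref{eq:model} holds for the frozen objective after $L\zeta$ is added to $e_s$.

Apply part (1) of the proof of Lemma~\ref{lem:width} on $\T$ to estimator $j$, which supplies $G_s$ there. Apply part (2) on $\T$ to estimator $j+1$, which supplies $G_t$ and whose data contain $\T$. These are the inputs needed for Theorem~\ref{thm:main}(a). Its hypotheses hold with a constant tolerance
\[
\epsilon=\tO\big(L\sigma\sqrt{d/T}+\sqrt\kappa\,T\delta\big),
\]
provided that $\epsilon\le L\sigma$. We have $F_{s,t}\le2T\delta$ on $\T$, and the true regret exceeds the frozen one by at most $2L\zeta$. Hence $R_t=O(\epsilon)$. Insert the value of $T$, use failure probability $\beta/N$ for each event in place of $\beta$, and take a union bound over $j$, adjusting absolute constants inside the logarithms.
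\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb1}]
We use the coordinatewise testing argument that is standard for linear bandits~\cite{DHK}. Fix a real $T>0$ and put $a:=\sigma/(2\sqrt T)$. Take numbers $b_s\in[0,1]$ with $b_t=1$ and $\sum_{s<t}b_s^2\le T$. Let
\[
\U=[-1,1]^m,\qquad f^{(i)}(s,x,u)=ab_su_i\mathsf e_1,\qquad \ell(u,x)=L\mathsf e_1^\top x,\qquad w_s\sim\mathcal N(0,\sigma^2I).
\]
Draw $\alpha^\star$ uniformly from $\{-1,1\}^p$. Then $R_t=La\sum_{i\le p}(1+\alpha_i^\star u_{t,i})\ge La\,Y$, where $Y$ counts the $i\le p$ with $\alpha^\star_iu_{t,i}\ge0$.

If two parameters differ in one sign, the relative entropy between the laws of the history up to $u_t$ is at most $2a^2T/\sigma^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Each $i$ is therefore counted with probability at least $1/4$, so $\E Y\ge p/4$. Since $Y\le p$, we get $\Prob(Y\ge p/8)\ge1/7$. Hence, for some $\alpha^\star$,
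\[
\Prob\big(R_t\ge L\sigma p/(16\sqrt T)\big)\ge1/7 .
\]
For the first term of the theorem, take $b_s\equiv1$ and $T=t$. For the second, take $T=(L\sigma p/\delta)^{2/3}$ and $b_s=\min\{1,\max\{0,1-(t-s)/T\}\}$. Fewer than $T$ times $s<t$ have $b_s>0$, and $F_{s,s+1}\le Lap/T=\delta/2$. Use whichever problem gives the larger bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb2}]
The variables $c_t:=c(x_t)$, $t\ge1$, are i.i.d., with a law that depends neither on $\theta$ nor on the controller. From the standard Gaussian density in $\real^4$, we have $\E c_t^{-2}\le2$ and $\Prob(r/2\le c_t\le r)\ge k_0r^4$ for $0<r\le1/2$, with an absolute constant $k_0>0$. Also $J_t(u)=(c_t+\theta)u$.

Let $q$ be the infimum in the statement. Fix $K>0$. For large $N$, put $r:=KN^{-1/4}$ and compare the parameters $0$ and $\theta:=-2r$. Define three events:
\begin{itemize}
\item $A_0$: the inequality $c_tu_t\le\psi_t$ holds for $1\le t\le N$;
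\item $A_1$: the regret computed with parameter $\theta$ is at most $\psi_t$ for $1\le t\le N$;
\item $A_2$: some $t\in(N/2,N]$ has $c_t\in[r/2,r]$.
\end{itemize}
Then $\Prob_0(A_0)\ge q$, $\Prob_\theta(A_1)\ge q$ and $\Prob_\theta(A_2)\ge1-e^{-k_0K^4/2}$.

If all three occur, the time given by $A_2$ satisfies $u_t\le2\psi_t/r$ and $1-u_t\le\psi_t/r$. This is impossible for large $N$, as $\psi_t=o(t^{-1/4})$. Hence
\begin{equation}\label{eq:lb2}
\Prob_\theta(A_0)\le1-q+e^{-k_0K^4/2}.
\end{equation}

Now stop the controller the first time it proposes an input with $c_tu_t>\psi_t$, and apply $0$ from that time on. Under either parameter, the probability of not stopping by time $N$ equals the probability of $A_0$. For the stopped controller, the relative entropy between the two joint laws of its internal randomness and its observations up to time $N$ is
\[
\frac{\theta^2}2\,\E_0\sum_{t<N}u_t^2\le2r^2\Big(1+2\sum_{t=1}^N\psi_t^2\Big).
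\]
This tends to $0$, because $\sum_{t\le N}\psi_t^2=o(\sqrt N)$. By Pinsker's inequality, $\Prob_\theta(A_0)\ge q-o(1)$. With~\eqref{eq:lb2}, letting $N\to\infty$ gives $2q\le1+e^{-k_0K^4/2}$. Finally, let $K\to\infty$.
\end{proof}

\end{document}
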